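# Optimality of SDP Rounding in Kernel Learning for Normalized Cuts: A Direct Proof and its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Mukherjee, Singh, Peng and Hinrichs (CVPR 2010). The theorem says that when the optimal solution of their semidefinite relaxation is entrywise positive, rounding it solves the underlying quadratic program. The proof subtracts one rank-one matrix from the optimal solution and uses only the Cauchy–Schwarz inequality. It shows that every point of the simplex in the column space of any positive optimal solution is a global minimizer. It also gives their block extension and their theorem on at most three kernels. Finally, we show that "the optimal solution" must be read literally. If the relaxation has several optimal solutions, their rounding can fail on a positive one, while taking row sums always succeeds.

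## 1. Introduction

Normalized Cuts (NCuts) partitions a data set using a matrix of pairwise similarities. Mukherjee, Singh, Peng and Hinrichs [1] learn this matrix as a weighted combination of $d$ basis kernels. Their model asks for weights that minimize a possibly indefinite quadratic form over the simplex, which is a standard quadratic program (StQP). They relax it to a semidefinite program (SDP) and recover weights from the square roots of the diagonal of its solution $\mathbf Z^*$. Their main result [1, Theorem 1] asserts that these weights are globally optimal when the optimal solution $\mathbf Z^*$ is entrywise positive.

The proof sketched in [1] takes an optimal solution of the dual SDP and applies complementary slackness. It then obtains a positive leading eigenvector of $\mathbf Z^*$ from the Perron–Frobenius theorem and checks optimality conditions at that vector. Its conclusion is that the *eigenvector* is optimal. A further step is needed to reach the vector that the algorithm returns.

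This note works with the primal problem alone. A small multiple of a suitable matrix $xx^T$ can be removed from $\mathbf Z^*$, and the remainder is feasible after rescaling. If $xx^T$ cost more than $\mathbf Z^*$, the remainder would cost less, which is impossible. The **contributions** are:

- **i.** We prove the theorem in a few lines, including the rounding step. The proof uses no duality, eigenvectors or optimality conditions.
- **ii.** The same argument gives the eigenvector conclusion of [1], with no uniqueness assumption. It also gives the extension to a positive block and the theorem for $d\le 3$.
- **iii.** We determine exactly which weight vectors a positive optimal solution certifies. This shows that the square-root rule can fail when the optimum is not unique, and how to repair it.

### 1.1. Related Work

The SDP in question is the doubly nonnegative relaxation of the StQP. Gökmen and Yıldırım [2] use its dual to characterize the instances on which it is exact. They also prove exactness when the StQP has a minimizer with at most one zero entry [2, Lemma 3.5]. That hypothesis concerns the StQP, whereas the hypothesis of [1] concerns the relaxation. Chen [3] proves that the relaxation has a unique, rank-one solution with high probability on several families of random instances. That proof reduces to blocks of order at most four, where doubly nonnegative matrices are completely positive [4].

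The ingredients of our proof are classical. Subtracting a nonnegative rank-one matrix is a standard device in the study of extreme doubly nonnegative matrices; see Hamilton-Jester and Li [5] and Burer, Anstreicher and Dür [6]. The row-sum vector appears in the relaxations studied by Anstreicher and Burer [7]. We claim neither idea, only their use to prove and delimit the theorem of [1].

We know of no published proof of that theorem besides the original sketch. One can shorten the sketch by replacing its eigenvector with a column of $\mathbf Z^*$. One must then still construct a positive semidefinite certificate from the objective and show that it annihilates $\mathbf Z^*$. The proof below needs neither step, and relies on none of the cited results.

## 2. Problem Statement

Let $e\in\mathbb R^d$ be the all-ones vector and let $\Delta=\{\alpha\in\mathbb R^d:\alpha\ge0,\ e^T\alpha=1\}$. Throughout, $\ge$ is entrywise, and $\mathbf Z\succcurlyeq0$ means that $\mathbf Z$ is symmetric and positive semidefinite. Given a real symmetric matrix $\mathbf Q$, the StQP is

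$$\min\ \alpha^T\mathbf Q\alpha\quad\text{s.t.}\quad\alpha\in\Delta. \tag{1}$$

In [1], $\mathbf Q$ is built from training data. In the theorems below it is arbitrary.

## 3. The SDP Relaxation & its Rounding

The relaxation of (1) is

$$\min\ \operatorname{tr}(\mathbf Q\mathbf Z)\quad\text{s.t.}\quad e^T\mathbf Ze=1,\quad \mathbf Z\succcurlyeq0,\quad\mathbf Z\ge0. \tag{2}$$

Problems (1) and (2) are (13) and (14) in [1]. The feasible set of (2) is compact and contains $\alpha\alpha^T$ for each $\alpha\in\Delta$. Hence an optimal solution $\mathbf Z^*$ exists, and

$$\operatorname{tr}(\mathbf Q\mathbf Z^*)\le\alpha^T\mathbf Q\alpha\qquad\text{for all }\alpha\in\Delta. \tag{3}$$

**Algorithm** (from [1])

**Step 1.** Solve (2), obtaining $\mathbf Z^*$.

**Step 2.** Set $\alpha_i^*=\sqrt{\mathbf Z^*_{ii}}$ for $i=1,\dots,d$.

**Step 3.** Return $\alpha^*/e^T\alpha^*$.

Part (b) below is Theorem 1 of [1], with the uniqueness implied by its words "the optimal solution" made explicit. Part (a) strengthens what the sketch in [1] establishes.

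**Theorem 1.** *Let $\mathbf Z^*$ be an entrywise positive optimal solution of (2).*

*(a) If $x\in\Delta$ lies in the column space of $\mathbf Z^*$, then $x$ is optimal for (1) and $xx^T$ is optimal for (2).*

*(b) If $\mathbf Z^*$ is the only optimal solution of (2), then the algorithm returns an optimal solution of (1).*

**Proof.** (a) Write $x=\mathbf Z^*u$. Since $\mathbf Z^*$ is positive, we can choose $t\in(0,1)$ so small that

$$t\,u^T\mathbf Z^*u\le1\qquad\text{and}\qquad t\,xx^T\le\mathbf Z^*. \tag{4}$$

The matrix

$$\mathbf W=\frac{\mathbf Z^*-t\,xx^T}{1-t} \tag{5}$$

has nonnegative entries that sum to 1. It is positive semidefinite because, for every $v$, the Cauchy–Schwarz inequality for the form $\mathbf Z^*$ gives

$$t\,(v^Tx)^2=t\,(v^T\mathbf Z^*u)^2\le t\,(u^T\mathbf Z^*u)(v^T\mathbf Z^*v)\le v^T\mathbf Z^*v.$$

So $\mathbf W$ is feasible, and $\operatorname{tr}(\mathbf Q\mathbf W)\ge\operatorname{tr}(\mathbf Q\mathbf Z^*)$. This rearranges to $x^T\mathbf Qx\le\operatorname{tr}(\mathbf Q\mathbf Z^*)$, and both claims follow from (3).

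(b) The row-sum vector $x=\mathbf Z^*e$ lies in $\Delta$. By (a) and uniqueness, $\mathbf Z^*=xx^T$. The algorithm therefore returns $x$, which is optimal by (a). ∎

Part (a) applies to the row-sum vector and to each normalized column of $\mathbf Z^*$. It also applies to the normalized positive eigenvector used in [1], since an eigenvector with nonzero eigenvalue lies in the column space.

The hypothesis in [1] might instead be read as saying that *every* optimal solution is positive. That reading follows from the same subtraction, with $t$ as large as possible.

**Corollary 1.** *If every optimal solution of (2) is entrywise positive, then the algorithm returns an optimal solution of (1).*

**Proof.** Let $\mathbf Z^*$ be the solution found in Step 1. Take $u=e$, $x=\mathbf Z^*e$ and $t=\min_{i,j}\mathbf Z^*_{ij}/(x_ix_j)>0$. The matrix $\mathbf Z^*-t\,xx^T$ is nonnegative, has a zero entry, and has entry sum $1-t$. In particular $t\le1$, so (4) holds.

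If $t<1$, then $\mathbf W$ in (5) is feasible. It is also optimal, because $\mathbf Z^*$ and $xx^T$ both attain the optimal value. Its zero entry contradicts the hypothesis. Hence $t=1$ and $\mathbf Z^*=xx^T$, so the algorithm returns the optimal vector $x$. ∎

The proof of Theorem 1 uses positivity only to arrange the second inequality in (4). Thus part (a) holds for *any* optimal $\mathbf Z^*$ and any $x\in\Delta$ in its column space, provided that

$$\mathbf Z^*_{ij}>0\quad\text{whenever}\quad x_ix_j>0. \tag{6}$$

Suppose, as in [1, eq. (20)], that $\mathbf Z^*$ is positive on one principal block and zero elsewhere. Every vector in its column space vanishes outside that block, so (6) is automatic. Both parts of Theorem 1 therefore hold in this case. Condition (6) also gives the second theorem of [1].

**Theorem 2.** *For $d\le3$, problem (2) has an optimal solution of rank one.*

**Proof.** Let $\mathbf Z^*$ be optimal. If it is positive, apply Theorem 1(a) to $x=\mathbf Z^*e$.

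Otherwise some nonzero column contains a zero. Indeed, if a nonzero column has no zero, then by symmetry all columns are nonzero, and one of them contains a zero. Let column $i$ be nonzero and contain a zero, so that it has at most two nonzero entries.

Since $(\mathbf Z^*_{ij})^2\le\mathbf Z^*_{ii}\mathbf Z^*_{jj}$, an entry $\mathbf Z^*_{ij}>0$ forces $\mathbf Z^*_{ii}>0$ and $\mathbf Z^*_{jj}>0$. The support of column $i$ is therefore $\{i\}$ or $\{i,j\}$, and the corresponding principal block is positive. The normalized column $x$ satisfies (6), so $xx^T$ is optimal. ∎

The conclusion also holds for $d=4$, despite the remark following Theorem 2 in [1]. By [4], every nonnegative positive semidefinite matrix of order at most four is a sum of matrices $yy^T$ with $y\ge0$. Thus $\mathbf Z^*$ is a convex combination of matrices $\alpha\alpha^T$ with $\alpha\in\Delta$, and one of them is optimal. This consequence is well known [2].

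## 4. Sharpness Results

We first show that Theorem 1(a) lists every vector whose optimality can be inferred from $\mathbf Z^*$ alone.

**Proposition 1.** *Let $\mathbf Z$ be feasible for (2), and let $x\in\Delta$ lie outside its column space. Then there is a $\mathbf Q$ for which $\mathbf Z$ is optimal for (2) but $x$ is not optimal for (1).*

**Proof.** Let $\mathbf Q$ be the orthogonal projector onto the null space of $\mathbf Z$. Since $\mathbf Q\succcurlyeq0$, the objective of (2) is nonnegative on the feasible set. Since $\mathbf Q\mathbf Z=0$, the matrix $\mathbf Z$ is optimal, and $\mathbf Ze\in\Delta$ has value 0 in (1). However, $x^T\mathbf Qx=\|\mathbf Qx\|^2>0$. ∎

**Failure of the square-root rule.** It is not enough to assume that Step 1 finds *some* positive optimal solution. Take $w=(1,1,-1)^T$ and

$$\mathbf Q=ww^T,\qquad \mathbf Z^*=\frac1{24}\begin{pmatrix}2&1&3\\1&2&3\\3&3&6\end{pmatrix}.$$

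The entries of $\mathbf Z^*$ are positive and sum to 1. Moreover, $24\,\mathbf Z^*$ is the sum of $yy^T$ over $y=(1,0,1)^T$, $(0,1,1)^T$ and $(1,1,2)^T$, and each of these vectors is orthogonal to $w$. So $\mathbf Z^*$ is feasible with value 0, and hence optimal. The algorithm returns

$$\alpha=\frac{(1,1,\sqrt3)^T}{2+\sqrt3},\qquad\text{with}\qquad\alpha^T\mathbf Q\alpha=(2-\sqrt3)^4>0.$$

The row-sum vector $\mathbf Z^*e=(\tfrac14,\tfrac14,\tfrac12)^T$ attains the minimum 0.

**Occurrence in the kernel model.** In [1], $\mathbf Q$ is the symmetric part of

$$\sum_{g\ne h}\left(\mathbf u_g\mathbf v_h^T+\mathbf u_h\mathbf v_g^T-\mathbf v_g\mathbf v_h^T\right),$$

where $\mathbf u_g$ and $\mathbf v_g$ list the between-cluster and within-cluster weights of the basis kernels on training example $g$. Any positive vectors can occur, since the similarity matrices in [1] need not be positive semidefinite.

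Two examples with $\mathbf u_1=\mathbf u_2=2e$, $\mathbf v_1=2e+w$ and $\mathbf v_2=2e-w$ give $\mathbf Q=8ee^T+2ww^T$. The first term contributes a constant to both (1) and (2), so the optimal solutions are those of the example above.

## Conclusions

The optimality guarantees of [1] all follow from removing one rank-one matrix from an optimal solution of the relaxation. The square-root rule is correct when the optimal solution is unique and positive, or when all optimal solutions are positive. It can fail on a positive solution chosen from among several. Replacing Steps 2 and 3 by $\alpha^*=\mathbf Z^*e$ gives a global minimizer from every positive optimal solution.
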